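# A short proof of the error bound for the continuation/GMRES method

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of Ohtsuka's theorem that the error of the continuation/GMRES method for nonlinear receding horizon control stays bounded. The hypotheses are those of the original proof: bounded Lipschitz Jacobians, a bounded inverse Jacobian, a fixed relative tolerance in GMRES, and smallness conditions on the parameters. The Lipschitz bound is also needed along the steps of the algorithm. The original proof uses this tacitly, and an example shows that it cannot be dropped. The invariant bounds are written in closed form and verified by a linear calculation, so no system of nonlinear equations has to be solved. The same argument covers warm and cold starts and shows that a sufficiently small initial error yields the bounds at all times.

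*Keywords:* Receding horizon control; Continuation method; GMRES; Inexact Newton method; Error analysis

## 1. Introduction

Receding horizon control requires a new optimal control problem to be solved at every sampling instant. The continuation/GMRES method (C/GMRES) of Ohtsuka (2004) replaces this task by one inexact linear solve per sample, with forward differences in place of Jacobians. Its main theoretical guarantee, Theorem 7 of that paper, states that under suitable conditions certain bounds on the optimality error, the linear residual and the rate of the update pass from each sample to the next.

The original proof has two stages. The first represents forward difference GMRES as exact GMRES for an auxiliary matrix, and derives a two-sided residual estimate from two lemmas whose proofs are omitted by reference to Kelley (1995). The second sets up three simultaneous nonlinear equations for the bounds. It eliminates two unknowns, introduces five further coefficients, and examines the discriminant and the roots of the remaining quadratic.

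Several related lines of work exist. Finite differences in Newton–Krylov methods were analyzed by Brown (1987) and by Brown, Walker, Wasyk, and Woodward (2008). Tracking estimates for other real-time schemes were obtained by Tran Dinh, Savorgnan, and Diehl (2011) and by Liao-McPherson, Nicotra, and Kolmanovsky (2018). For the continuation method, Knyazev and Malyshev (2015) studied preconditioning, and Shima, Ito, and Miyano (2024) studied contraction of the closed loop. We know of no other proof of Ohtsuka's theorem.

In this paper, both stages are replaced by shorter arguments. For the linear solver, we estimate the *sum* of the norms of the initial and final residuals. This takes one inequality and no auxiliary matrix. For the invariant bounds, we fix the bound on the rate at a value where the constant terms cancel. One linear identity then gives the remaining bounds, and the elimination and the study of roots disappear. No result beyond elementary calculus and linear algebra is quoted in the proof.

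The theorem, its hypotheses and the form of the three one-step estimates in the induction are due to Ohtsuka (2004). Controlling the differencing error through orthonormality of the Krylov basis goes back to Brown (1987) and Kelley (1995, Proposition 6.2.1). Comparing true and computed residuals column by column is standard for inexact Krylov methods (Simoncini & Szyld, 2003). Our choice of the bound on the rate resembles the tangency case of Kantorovich's majorant method (Kantorovich & Akilov, 1982).

Sections 2 and 3 recall the problem and the algorithm. Section 4 states the assumptions and the theorem, Section 5 gives two scalar examples, and Section 6 concludes. The constants are listed in Appendix A, and the complete proof is in Appendix B.

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\mathscr B(a,\varepsilon)$ for the closed ball of radius $\varepsilon$ about $a$. For a triple $w=(W,\xi,\omega)$ we put $|w|:=\|W\|+\|\xi\|+|\omega|$. All functions defining the problem are smooth, and arithmetic is exact.

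## 2. Receding horizon control problem

The plant is $\dot x=f(x,u,p(t))$, with state $x\in\mathbb R^n$, input $u\in\mathbb R^{m_u}$ and a known parameter $p(t)$. Let $\varphi$ be the terminal cost, $L$ the running cost, and $C=0$ a set of $m_c$ constraints. Put $H:=L+\lambda^{\mathrm T}f+\mu^{\mathrm T}C$ and $m:=m_u+m_c$.

The horizon is divided into $N$ intervals of length $\Delta\tau(t)$. The inputs and multipliers $(u_i^*,\mu_i^*)$, $0\le i<N$, form a vector $U\in\mathbb R^{mN}$. Given $(U,x,t)$, the predicted states and costates are defined by

$$x_0^*=x,\qquad x_{i+1}^*=x_i^*+f\,\Delta\tau,\qquad \lambda_N^*=\varphi_x^{\mathrm T}(x_N^*,p_N^*),\qquad \lambda_i^*=\lambda_{i+1}^*+H_x^{\mathrm T}\Delta\tau .$$

Here $p_i^*:=p(t+i\Delta\tau)$, and the functions at stage $i$ are evaluated at $(x_i^*,\lambda_{i+1}^*,u_i^*,\mu_i^*,p_i^*)$. Stacking $H_u^{\mathrm T}$ and $C$ over the $N$ stages gives the optimality condition

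$$F(U,x,t)=0,\qquad F(U,x,t)\in\mathbb R^{mN}. \tag{1}$$

The plant receives the input $P_0(U):=u_0^*$. For $z=(U,x,t)$ and $w=(W,\xi,\omega)$ we write

$$F'(z)w:=F_U(z)W+F_x(z)\xi+F_t(z)\omega .$$

## 3. Continuation/GMRES method

### 3.1. Continuation method

C/GMRES tracks the solution of (1) by imposing $\dot F=A_sF$ approximately, where $A_s$ is a chosen stable matrix. Let $\Delta t>0$ be the sampling period, and let the subscript $(l)$ refer to time $l\Delta t$. The input $P_0(U_{(l)})$ is held for one period. Put

$$z_{(l)}:=(U_{(l)},x_{(l)},l\Delta t),\qquad F_{(l)}:=F(z_{(l)}),\qquad \dot x_{(l)}:=(x_{(l+1)}-x_{(l)})/\Delta t .$$

From an initial guess $\hat{\dot U}_{(l)}$, the solver of Section 3.2 produces a rate $\dot U_{(l)}$, and $U_{(l+1)}:=U_{(l)}+\dot U_{(l)}\Delta t$. With

$$w_{(l)}:=(\dot U_{(l)},\dot x_{(l)},1),\qquad \hat w_{(l)}:=(\hat{\dot U}_{(l)},\dot x_{(l)},1),$$

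the update and its residual are

$$z_{(l+1)}=z_{(l)}+w_{(l)}\Delta t,\qquad r_{(l)}:=F'(z_{(l)})w_{(l)}-A_sF_{(l)}. \tag{2}$$

The first guess is $\hat{\dot U}_{(0)}=0$. Afterwards, a *warm start* takes $\hat{\dot U}_{(l+1)}=\dot U_{(l)}$, and a *cold start* takes $\hat{\dot U}_{(l+1)}=0$.

### 3.2. Forward difference GMRES method

The solver FDGMRES is GMRES (Saad & Schultz, 1986) with differences of step $h>0$ and at most $k_{\max}$ iterations. We omit the subscript $(l)$. The solver starts from

$$\hat r:=A_sF(z)-\frac{F(z+h\hat w)-F(z)}{h},\qquad v_1:=\frac{\hat r}{\|\hat r\|}. \tag{3}$$

With $\tilde z:=z+h(0,\dot x,1)$, its $j$th iteration computes

$$d_j:=\frac{F(\tilde z+h(v_j,0,0))-F(\tilde z)}{h} \tag{4}$$

and orthonormalizes $d_j$ against $v_1,\dots,v_j$ to obtain $v_{j+1}$. It stops early if a vector to be normalized is zero. After $k\le k_{\max}$ iterations it returns

$$\dot U:=\hat{\dot U}+\sum_{j=1}^k y_jv_j,$$

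where $y\in\mathbb R^k$ minimizes

$$\rho:=\Big\|\hat r-\sum_{j=1}^k y_jd_j\Big\|. \tag{5}$$

This is Algorithm 1 of Ohtsuka (2004). There the vector in (5) is expressed by its coordinates in the orthonormal system $\{v_j\}$, which leaves its norm unchanged.

## 4. Error analysis

### 4.1. Assumptions

Fix sets $\Omega\subset\mathbb R^{mN}$ and $X\subset\mathbb R^n$, and put $\mathscr D:=\Omega\times X\times[0,\infty)$. The following six assumptions are those of Ohtsuka (2004).

**Assumption 1.** On $\mathscr D$, a constant $M>0$ bounds the norms of $f(x,P_0(U),p(t))$, $F_U$, $F_U^{-1}$, $F_x$ and $F_t$.

**Assumption 2.** On $\mathscr D$, each of $F_U$, $F_x$ and $F_t$ has Lipschitz constant $K$ as a function of $(U,x,t)$.

**Assumption 3.** Neither $\bar X:=\{x:\mathscr B(x,hM)\subset X\}$ nor $\bar\Omega:=\{U:\mathscr B(U,h)\subset\Omega\}$ is empty.

**Assumption 4.** The state $x(t)$ remains in $\bar X$, and every $U_{(l)}$ belongs to $\bar\Omega$.

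**Assumption 5.** $\hat h:=Kh\sqrt{k_{\max}}\,(M+3/2)M\le1/2$.

**Assumption 6.** There is $\eta\in(0,1)$ such that every call of FDGMRES ends with $\rho\le\eta\|\hat r\|$.

As in the original proof, Assumption 2 is applied along the steps of the algorithm. We make this explicit.

**(S)** The Lipschitz bounds of Assumption 2 hold between $z_{(l)}$ and each point of the segments $[z_{(l)},z_{(l+1)}]$ and $[z_{(l)},z_{(l)}+h\hat w_{(l)}]$.

Condition (S) is automatic when these segments lie in $\mathscr D$, for instance when $\Omega=\mathbb R^{mN}$ and $X$ is convex. Ohtsuka (2004) relies on it for the first segment in his Lemma B.4 and for the second in his Lemma B.2. Section 5.2 shows that without it the error can be unbounded.

### 4.2. Main result

The constants in the following statement are defined in Appendix A.

**Theorem 7.** *Suppose that Assumptions 1–6 and (S) hold, and that C/GMRES uses a warm start, a cold start, or any other guesses with $\|\hat{\dot U}_{(l+1)}\|\le\|\dot U_{(l)}\|$. Suppose also that $A_s\ne0$ and*

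$$\|I+A_s\Delta t\|+\eta''\|A_s\|\Delta t\le1, \tag{6}$$

$$\hat\eta M^2<1-\kappa\bar aM<1. \tag{7}$$

*Define*

$$\delta_U:=a_{2U}+\sigma,\qquad \delta_F:=\frac{\theta\sigma}{(1+\hat\eta)M\|A_s\|},\qquad \delta_r:=\hat\eta\big(\|A_s\|\delta_F+M\delta_U\big)+\frac{\kappa K\Delta t}{2}\,\delta_U^2 . \tag{8}$$

*These constants are positive, and $\delta_U>M+1$. If the bounds*

$$\|F_{(l)}\|\le\delta_F,\qquad \|r_{(l)}\|\le\delta_r,\qquad \|\dot U_{(l)}\|+M+1\le\delta_U \tag{9}$$

*hold at an index $l\ge0$, then they hold at $l+1$. Moreover, if $\hat{\dot U}_{(0)}=0$ and $\|F_{(0)}\|\le\delta_F$, then they hold at every index.*

The proof is in Appendix B. Conditions (6) and (7) are conditions (12) and (13) of Ohtsuka (2004), with the same constants. No further smallness of $\eta$ is needed.

The original statement concerns the warm start and asserts only that some positive constants make (9) invariant. Read literally, it is satisfied vacuously by any $\delta_U<M+1$, with or without (S). Theorem 7 proves the intended, nonvacuous statement. Its last assertion also supplies the start of the induction.

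**Corollary 8.** *Keep the hypotheses of Theorem 7 other than (6). If $A_s=-\zeta I$, $\eta''\le1$ and $0<\zeta\Delta t\le2/(1+\eta'')$, then all conclusions of Theorem 7 hold.*

Indeed, the left side of (6) is then the larger of $1-(1-\eta'')\zeta\Delta t$ and $(1+\eta'')\zeta\Delta t-1$, and neither exceeds $1$.

## 5. Numerical example

The examples in this section are not used in the proof. Take $n=m_u=N=1$, no constraints, $f=\sin u$, $\varphi=0$ and $L=G(u)-pu$. The costate vanishes, so $F=G'(U)-p(t)$. Let $X=\mathbb R$ and

$$M=K=k_{\max}=1,\qquad \eta=10^{-2},\qquad \Delta t=10^{-3},\qquad h=10^{-4},\qquad A_s=-1/\Delta t .$$

Then $\hat h=2.5\times10^{-4}$, $\hat\eta\approx0.0105$, $\kappa\approx0.101$, $\bar a\approx0.0137$ and $\eta''\approx0.0367$. Thus Assumption 5, (6) and (7) hold.

### 5.1. Values of the bounds

Let $G'(U)=U$, $p(t)=\sin t$ and $\Omega=\mathbb R$. Assumptions 1–4 and (S) are immediate. One iteration gives $\rho=0$, so Assumption 6 holds too. Formula (8) yields

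$$\delta_F\approx9.45\times10^{-3},\qquad \delta_r\approx0.253,\qquad \delta_U\approx13.7 .$$

### 5.2. Role of the segment condition

Now let $p(t)=t$. Define $b_0:=0$ and $b_{l+1}:=b_l+\Delta t+l$. Let $\Omega$ be the union of the disjoint intervals

$$I_l:=[\,b_l-h,\ b_l+(\Delta t+l)/2\,],\qquad l\ge0,$$

and choose a smooth $G$ with $G'(U)=U-b_l+l\Delta t-l$ on $I_l$. Run the warm start from $U_{(0)}=0$.

By induction, $U_{(l)}=b_l$ and $F_{(l)}=-l$. Indeed, every value of $U$ used at step $l$ lies in $I_l$, so the differences are exact, $\rho=0$ and $\dot U_{(l)}=1+l/\Delta t$. The Jacobians are constant on $\mathscr D$, and Assumptions 1–6 all hold.

This run starts with $F_{(0)}=r_{(0)}=0$ and $\dot U_{(0)}=1$, yet its error is unbounded. Hence no bounds (9) with $\delta_U\ge3$ are invariant. What fails is (S), because the updates cross the gaps of $\Omega$.

## 6. Conclusions

Under Assumptions 1–6, condition (S) and the original inequalities on the parameters, the error bound for C/GMRES has been derived from a Taylor estimate, one inequality for the linear solver and one linear identity. The bounds are explicit, apply to warm and cold starts alike, and hold at all times once the initial error is at most $\delta_F$. As in the original theorem, confinement of the trajectory and attainment of the GMRES tolerance are hypotheses, and no claim is made about closed-loop stability.

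## Appendix A. Constants in error analysis

The constants taken from Ohtsuka (2004) are $\hat h$, defined in Assumption 5, and

$$\hat\eta:=\eta+2\hat h(1+\eta),\qquad M':=(M^2+1)(M+1),\qquad \kappa:=(1+\hat\eta+4\hat h)h/\Delta t,$$

$$a_{2r}:=\frac{\hat\eta MM'}{1+\kappa-\hat\eta M^2},\qquad a_{2U}:=Ma_{2r}+M',$$

$$\bar a:=Ka_{2U}\Delta t+\sqrt{2Ka_{2r}\Delta t+(Ka_{2U}\Delta t)^2},\qquad \eta'':=\frac{\hat\eta(1+M^2)+(1+\hat\eta+\kappa)\bar aM}{\theta}.$$

We use the abbreviations

$$\theta:=1-\hat\eta M^2-\kappa\bar aM,\qquad \sigma:=\sqrt{a_{2U}^2+\frac{2a_{2r}}{K\Delta t}},$$

so that $\bar a=K\Delta t\,(a_{2U}+\sigma)$.

Condition (7) gives $\theta>0$ and $\bar a>0$, and the latter forces $K>0$. It also gives $\hat\eta M^2<1$, so $a_{2r}>0$. Hence $\sigma$ is well defined, the constants (8) are positive, and $\delta_U>M'>M+1$.

## Appendix B. Proof of the main result

### B.1. Analysis of FDGMRES

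Assumptions 1 and 4 give $\|\dot x_{(l)}\|\le M$. Therefore

$$|w_{(l)}|\le\|\dot U_{(l)}\|+M+1,\qquad |\hat w_{(l)}|\le\|\hat{\dot U}_{(l)}\|+M+1 .$$

Suppose that the Lipschitz bounds hold between $z$ and each point of a segment $[z',z'+\varepsilon w]$, where $\varepsilon>0$. Then

$$\Big\|\frac{F(z'+\varepsilon w)-F(z')}{\varepsilon}-F'(z)w\Big\|
=\Big\|\int_0^1\big(F'(z'+\tau\varepsilon w)-F'(z)\big)w\,\mathrm d\tau\Big\|
\le K|w|\Big(|z'-z|+\frac{\varepsilon|w|}{2}\Big). \tag{B.1}$$

**Lemma B.1.** *Let Assumptions 1–6 and (S) hold. At any step, let $r^\circ:=F'(z)\hat w-A_sF(z)$ be the exact residual of the initial guess, and let $e:=Kh|\hat w|^2/2$. Then*

$$\|r\|\le\hat\eta\|r^\circ\|+(1+\hat\eta)e .$$

**Proof.** Put $s:=\|r\|+\|r^\circ\|$. Since $r-r^\circ=F_U(z)\sum_j y_jv_j$, we have

$$r=(r^\circ+\hat r)-\Big(\hat r-\sum_j y_jd_j\Big)+\sum_j y_j\big(F_U(z)v_j-d_j\big). \tag{B.2}$$

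By (3), (S) and (B.1) with $z'=z$, the first term has norm at most $e$. By (5) and Assumption 6, the second has norm at most $\eta\|\hat r\|\le\eta(\|r^\circ\|+e)$.

For the third, the segment in (4) lies in $\mathscr D$ by Assumption 4. Thus (B.1) with $z'=\tilde z$ gives $\|F_U(z)v_j-d_j\|\le Kh(M+3/2)$. Orthonormality of the $v_j$ gives

$$\sum_j|y_j|\le\sqrt k\,\|y\|=\sqrt k\,\|F_U(z)^{-1}(r-r^\circ)\|\le\sqrt{k_{\max}}\,Ms .$$

So the third term has norm at most $\hat hs$.

Taking norms in (B.2) and adding $\|r^\circ\|$ to both sides yields

$$(1-\hat h)s\le(1+\eta)(\|r^\circ\|+e).$$

Multiply by $1+2\hat h$. Since $(1+2\hat h)(1-\hat h)\ge1$ by Assumption 5, and $(1+2\hat h)(1+\eta)=1+\hat\eta$, we obtain $s\le(1+\hat\eta)(\|r^\circ\|+e)$. This is the claim. $\square$

### B.2. Analysis of C/GMRES

**Proof of Theorem 7.** Put $\gamma:=\|A_s\|\delta_F$ and $q:=K\Delta t\,\delta_U^2/2$. Then (8) says that $(1+\hat\eta)\gamma=\theta\sigma/M$ and $\delta_r=\hat\eta(\gamma+M\delta_U)+\kappa q$. The definitions of $\sigma$, $a_{2r}$ and $\eta''$ read, respectively,

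$$q=\bar a\sigma-a_{2r},\qquad \hat\eta Ma_{2U}=(1+\kappa)a_{2r},\qquad (1+\eta'')\theta=(1+\hat\eta)(1+\bar aM). \tag{B.3}$$

The first two relations give the linear identity

$$\gamma+\delta_r=\frac{\theta\sigma}{M}+\hat\eta M(a_{2U}+\sigma)+\kappa(\bar a\sigma-a_{2r})=\frac{\sigma}{M}+a_{2r}.$$

Adding $q$ cancels $a_{2r}$ and leaves $(1+\bar aM)\sigma/M$, which is $(1+\eta'')\gamma$ by the third relation. Hence

$$\delta_r+q=\eta''\gamma,\qquad M(\gamma+\delta_r)+M'=\delta_U. \tag{B.4}$$

Suppose that (9) holds at $l$. Then $|w_{(l)}|\le\delta_U$. Apply (B.1) to the step (2), as (S) permits. By (B.4) and (6),

$$\|F_{(l+1)}\|\le\|I+A_s\Delta t\|\delta_F+(\delta_r+q)\Delta t=\big(\|I+A_s\Delta t\|+\eta''\|A_s\|\Delta t\big)\delta_F\le\delta_F .$$

The condition on the guesses also gives $|\hat w_{(l+1)}|\le\delta_U$.

Now consider any step at which $\|F\|\le\delta_F$ and $|\hat w|\le\delta_U$. Assumption 1 gives $\|r^\circ\|\le\gamma+M\delta_U$, and the definition of $\kappa$ gives $(1+\hat\eta)e\le\kappa q$. By Lemma B.1,

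$$\|r\|\le\hat\eta(\gamma+M\delta_U)+\kappa q=\delta_r .$$

Since $\dot U=F_U^{-1}(A_sF+r-F_x\dot x-F_t)$, it follows from (B.4) that

$$\|\dot U\|+M+1\le M(\gamma+\delta_r+M^2+M)+M+1=M(\gamma+\delta_r)+M'=\delta_U .$$

Thus (9) holds at such a step, and in particular at step $l+1$.

If $\hat{\dot U}_{(0)}=0$ and $\|F_{(0)}\|\le\delta_F$, then step $0$ is also such a step, because $|\hat w_{(0)}|\le M+1<\delta_U$. Induction gives (9) for every $l$. $\square$

**Remark B.2.** The passage from $l$ to $l+1$ uses only the three relations

$$\|I+A_s\Delta t\|\delta_F+(\delta_r+q)\Delta t\le\delta_F,\qquad \hat\eta(\gamma+M\delta_U)+\kappa q\le\delta_r,\qquad M(\gamma+\delta_r)+M'\le\delta_U .$$

The two triples of bounds constructed by Ohtsuka (2004) satisfy them with equality, so the argument covers those triples too. More generally, one may take any $\sigma>0$ in (8) and redefine $\bar a$ by the first relation in (B.3). The proof is unchanged, provided that (6) and (7) hold with this $\bar a$ and the corresponding $\theta$ and $\eta''$. The value of $\sigma$ in Appendix A is the one that minimizes $\bar a$.
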